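\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\va}{\bm{a}}\newcommand{\ve}{\bm{e}}\newcommand{\vk}{\bm{k}}
\newcommand{\vm}{\bm{m}}\newcommand{\vp}{\bm{p}}\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}\newcommand{\vw}{\bm{w}}\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}\newcommand{\vz}{\bm{z}}
\newcommand{\val}{\bm{\alpha}}\newcommand{\vg}{\bm{\gamma}}\newcommand{\vpi}{\bm{\pi}}
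\newcommand{\mB}{\bm{B}}\newcommand{\mE}{\bm{E}}\newcommand{\mN}{\bm{N}}

\title{Entrywise Approximation Without Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which functions of positive numbers can be approximated to small relative error using only addition, multiplication and division. Such subtraction-free computations are the standard way to obtain entrywise accuracy in floating-point, for example for escape probabilities of random walks. They have so far been found one problem at a time.

We give a general construction. Let $f$ be a ratio of polynomials with nonnegative coefficients, of at most exponential degree, whose nonzero coefficients are at most doubly exponentially large or small. If a randomized polynomial-time algorithm approximates $f$ on floating-point inputs with exponents written in binary, then a polynomial-size subtraction-free circuit approximates $f$, with essentially the same relative error, at every positive real input. In particular, the permanent has polynomial-size subtraction-free approximations. Every $0/1$ linear optimization problem that is solvable in polynomial time, including weighted matching, has exact polynomial-size $(\max,+,-)$ circuits and polynomial virtual extension complexity. The approximation in the main theorem cannot be made exact unless the polynomial hierarchy collapses.
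\end{abstract}

\section{Introduction}

The probabilities attached to a random walk are often so small that only a relative error bound says anything about them. Chen, Ghadiri, Nguyen, Peng and Yang \cite{CGNPY24} compute the escape probabilities of a directed graph with $L$-bit floating-point weights, within a factor $e^{\epsilon}$, in $\widetilde O(n^3(L+\log\frac1\epsilon))$ bit operations. As in the elimination method of \cite{GTH85}, their computation is arranged so that numbers of opposite signs are never added. Accuracy is then automatic, and one fixed sequence of operations works for all weights, however widely they vary.

This discipline looks very restrictive. It forbids the cancellations on which fast algebraic algorithms rely, and a fixed sequence of operations cannot pivot, sort or sample. It is therefore natural to ask how far the approach reaches. Can a positive quantity be efficiently approximable in floating-point, but not without subtraction? In this paper we show that for ratios of nonnegative polynomials, under necessary bounds on degrees and coefficients, the answer is no.

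A \emph{subtraction-free circuit} starts from $x_1,\dots,x_n$ and the constant $1$ and applies the binary operations $+,\times,\div$. Its size is the number of operations. We write $a\approx_\epsilon a'$ if $e^{-\epsilon}a\le a'\le e^{\epsilon}a$. A \emph{positive rational function of order $\ell\ge1$} is a ratio $g/h$ of nonzero polynomials of total degree at most $2^\ell$ whose nonzero coefficients lie in $[2^{-2^\ell},2^{2^\ell}]$. By the matrix-tree theorem, a nonzero escape probability is such a function of the edge weights, of order $O(\log n)$. An \emph{$(L,\rho)$-evaluator} for $f$ is a randomized Boolean circuit that, on every vector $\vx$ of positive $L$-bit floating-point numbers, outputs with probability at least $2/3$ a floating-point number $\phi\approx_\rho f(\vx)$. Any randomized algorithm gives an evaluator of size polynomial in its number of bit operations.

\begin{restatable}{theorem}{mainTheorem}\label{thm:main}
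There is a constant $c$ for which the following holds. Let $f$ be a positive rational function of order $\ell$ in $n$ variables. Let $0<\epsilon<1/2$ and $0\le\rho\le2^\ell$, and put $\lambda=n+\ell+\lceil\log\frac1\epsilon\rceil$. If $f$ has a $(\lambda^c,\rho)$-evaluator of size $T$, then there is a subtraction-free circuit $C$ of size at most $(\lambda+T)^c$ such that
\[
C(\vx)\approx_{\rho+\epsilon}f(\vx)\qquad\text{for all }\vx\in\R_{>0}^n .
\]
Given the evaluator, such a circuit can be generated in time $\poly(\lambda+T)$ with probability at least $0.99$.
\end{restatable}

The evaluator may subtract, branch and inspect bits, and it only has to handle exponents of polynomial length. The circuit does none of these things, and it is accurate on the whole orthant. Both hypotheses are necessary, so we obtain a characterization that applies to arbitrary positive functions.

\begin{corollary}\label{cor:char}
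Functions $F_n:\R_{>0}^n\to\R_{>0}$ have, for every $\epsilon\in(0,1/2)$, subtraction-free circuits $C\approx_\epsilon F_n$ of size $\poly(n,\log\frac1\epsilon)$ if and only if, for all such $\epsilon$ and all $L$,
\begin{enumerate}
\item[(a)] $F_n\approx_\epsilon f$ on $\R^n_{>0}$ for some positive rational function $f$ of order $\poly(n,\log\frac1\epsilon)$, and
\item[(b)] $F_n$ has an $(L,\epsilon)$-evaluator of size $\poly(n,L,\log\frac1\epsilon)$.
\end{enumerate}
The same holds with $\frac1\epsilon$ in place of $\log\frac1\epsilon$ throughout.
\end{corollary}

The theorem applies to algorithms that look nothing like elimination, such as Markov chain Monte Carlo.

\begin{corollary}\label{cor:per}
For every $\epsilon\in(0,1/2)$, a subtraction-free circuit of size $\poly(n,\frac1\epsilon)$ approximates the permanent of every positive $n\times n$ matrix within a factor $e^\epsilon$.
\end{corollary}

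Since the circuits are accurate at all scales, taking logarithms and passing to a limit gives exact statements about optimization. The next result settles questions raised by Hertrich and Sering \cite{HS23} and by Hertrich and Loho \cite{HL24}, which to our knowledge were open.

\begin{corollary}\label{cor:trop}
Let $X_n\subseteq\{0,1\}^n$ be nonempty and let $\opt_n(\vw)=\max_{\val\in X_n}\val\cdot\vw$. The following are equivalent.
\begin{enumerate}
\item[(i)] On vectors of $L$-bit integers, $\opt_n$ has Boolean circuits of size $\poly(n,L)$.
\item[(ii)] On all of $\R^n$, $\opt_n$ is computed exactly by $(\max,+,-)$ circuits of size $\poly(n)$.
\end{enumerate}
When they hold, there are polytopes $Y_n$ and $Z_n$ with extended formulations of size $\poly(n)$ such that $\mathrm{conv}(X_n)+Y_n=Z_n$. In particular, all of this holds for the matchings, and for the perfect matchings, of a complete graph of even order.
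\end{corollary}

It is essential that Theorem~\ref{thm:main} allows some error.

\begin{theorem}\label{thm:exact}
There is a class of multilinear polynomials with positive integer coefficients whose members in $n$ variables have $(+,-,\times)$ formulas of size $O(n^3)$ and subtraction-free $e^\epsilon$-approximations of size $\poly(n,\log\frac1\epsilon)$. If they all have exact subtraction-free circuits of size $\poly(n)$, with $1$ as the only constant, then $\mathsf{coNP}\subseteq\mathsf{MA}$ and the polynomial hierarchy collapses.
\end{theorem}

Our main tool is a random circuit that succeeds on each fixed input with high probability. It visits the scales of $\log\vx$ from the largest to the smallest. At each scale it reads a few bits, runs an ordinary Boolean computation on them, and multiplies one more factor into the output.

\begin{restatable}{theorem}{randomTheorem}\label{thm:random}
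Under the hypotheses of Theorem~\ref{thm:main}, the procedure \textsc{Compile} (Figure~\ref{fig:compile}) turns a uniformly random string $\omega$ of length $\poly(\lambda+T)$ into a subtraction-free circuit $C_\omega$ in time $\poly(\lambda+T)$. For every $\vx\in\R^n_{>0}$, we have $C_\omega(\vx)\approx_{\rho+10\epsilon/11}f(\vx)$ with probability at least $0.9$.
\end{restatable}

The polynomial overhead in these results is large. They concern which problems have polynomial-size circuits, and they do not improve the cubic bound for escape probabilities.

Section~\ref{sec:related} explains why direct simulation fails and reviews earlier work. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:leading} shows that $f(\vx)$ is determined, up to a monomial and a small error, by a short description of $\vx$. Section~\ref{sec:signals} builds the circuit components. Section~\ref{sec:main} assembles them and proves the results above.

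\subsection{Discussion and Related Work}\label{sec:related}

One might try to translate an algorithm into a circuit one instruction at a time. This fails at the first branch.

\begin{example}\label{ex:branch}
No subtraction-free circuit returns roughly $x_2$ when $x_1\ge2$ and roughly $1$ when $x_1\le1/2$. Indeed, a circuit of size $s$ is $2^s$-Lipschitz in logarithmic coordinates. Moving $x_1$ from $1/2$ to $2$ therefore changes the logarithm of the output by at most $2^{s+1}$, while $\log x_2$ is unbounded. A comparison can only control numbers whose logarithms are comparable to its margin.
\end{example}

Some assumption on the function is also needed.

\begin{example}
The function $\sqrt x$ is easy to evaluate in floating-point. No rational function approximates it within a constant factor on $(0,\infty)$, because a rational function grows like an integer power of $x$.
\end{example}

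\paragraph{Entrywise solvers.}
For bounded integer weights, the cubic bound of \cite{CGNPY24} was improved in \cite{GNY26}, and symmetric systems can now be solved entrywise in almost-linear time \cite{FGY25}. These algorithms call normwise solvers, so they subtract and branch, and their cost depends on the range of the weights. The survey \cite{DDHK08} treats accurate evaluation in general and compares algorithms that avoid cancellation with algorithms that work on the bits of floating-point numbers. Corollary~\ref{cor:char} says that for approximating positive rational functions of polynomial order, the two have the same nonuniform polynomial-time power.

\paragraph{Subtraction-free circuits.}
The closest work is that of Fomin, Grigoriev and Koshevoy \cite{FGK16}, who give exact polynomial-size circuits for spanning tree and Schur polynomials. They also separate subtraction-free from ordinary circuits, using polynomials that have negative coefficients. Theorem~\ref{thm:exact} gives a conditional separation with positive coefficients. Hrube\v{s} and Yehudayoff \cite{HY21} use Newton polytopes to prove lower bounds for formulas with division. Division is essential in Corollary~\ref{cor:per}: a circuit without it would yield a $(\max,+)$ circuit for the assignment problem, which needs exponential size \cite{JS82}.

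\paragraph{Neural networks and extended formulations.}
A $(\max,+,-)$ circuit is a ReLU network, since $\max(a,a')=a+\max(a'-a,0)$. Exact polynomial-size networks were known for particular problems, such as minimum spanning trees and maximum flows \cite{HS23} and regular matroids \cite{HKL25}. The work \cite{HS23} asks which other tractable problems have them, matching in particular. Hertrich and Loho \cite{HL24} define the \emph{virtual extension complexity} of a polytope through decompositions as in Corollary~\ref{cor:trop}, and propose it as a route to lower bounds. The matching polytope has exponential extension complexity \cite{R17}, but by Corollary~\ref{cor:trop} its virtual extension complexity is polynomial. The corollary also shows that a superpolynomial lower bound for the cut or traveling salesman polytope would imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

\paragraph{Strongly polynomial algorithms.}
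These also use a number of operations independent of the data, and they are now available for all of linear programming (see \cite{LP26} and the work of OpenAI cited there). They branch on exact comparisons, so by Example~\ref{ex:branch} they do not directly give circuits.

\paragraph{Sources of the techniques.}
The decomposition of a real vector by repeated Diophantine approximation is due to Frank and Tardos \cite{FT87}. Transfer theorems between Boolean computation and real computation with branching appear in \cite{FK00}. Bit extraction \cite{BMM98}, and the use of medians to repair its failures \cite{LSYZ21}, are standard for neural networks on bounded domains. Removing randomness by counting sign patterns follows \cite{CKKLW95,J20}. The use of a circuit as a certificate in Theorem~\ref{thm:exact} is in the spirit of \cite{GP18}. What we add is a way to run the decomposition without branching over an unbounded range, and to split the output into factors so that each factor depends only on comparisons strong enough to control it.

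\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$. Vectors and matrices are bold, and $\log\vx$ and $2^{\vw}$ are taken coordinatewise. For a matrix, $\norm{\cdot}_\infty$ is the induced norm. Errors in the relation $\approx$ add under products, quotients and chaining, and sums of positive numbers do not increase them. If $|\log a-\log a'|\le\epsilon$, then $a\approx_\epsilon a'$.

Until Section~\ref{sec:consequences} we fix $f=g/h$ and $n,\ell,\epsilon,\rho,\lambda$ as in Theorem~\ref{thm:main}. Let $\epsilon_0$ be the largest power of two that is at most $\epsilon/11$, and set
\begin{equation}\label{eq:params}
D=2^\ell,\qquad W=2D+n(\ell+1)+\log\tfrac1{\epsilon_0},\qquad \eta=\frac1{8nD},\qquad Q=2^{n^2}\eta^{-n}.
\end{equation}
A number is \emph{short} if its absolute value is at most $2^{\poly(\lambda)}$. The polynomial is absolute and does not involve $T$.

\paragraph{Floating-point numbers.}
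A positive $L$-bit floating-point number is $a2^k$, where $a$ and $k$ are integers with $1\le a<2^L$ and $|k|<2^L$. The following standard lemma is the easy direction of our characterization.

\begin{lemma}\label{lem:basic}
A subtraction-free circuit of size $s\ge1$ computes a positive rational function $G/H$ of order $s$, where $G$ and $H$ have $(+,\times)$ circuits of size at most $4s$. It has an $(L,\epsilon)$-evaluator of size $\poly(n,s,L,\log\frac1\epsilon)$.
\end{lemma}
\begin{proof}
Carry a numerator and a denominator through the circuit, using at most four operations per gate. At each gate the degree at most doubles, and a bound $\kappa$ on the sums of coefficients becomes at most $2\kappa^2$. The nonzero coefficients are positive integers, so the order is at most $s$.

If each gate is rounded with error $\epsilon2^{-s}$, an error $\delta$ in its arguments becomes at most $2\delta+\epsilon2^{-s}$. The final error is thus at most $\epsilon$. Exponents need $O(L+s)$ bits.
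\end{proof}

\paragraph{Lattices.}
We use two polynomial-time algorithms. The first computes a basis of the lattice of integer solutions of a homogeneous integer linear system \cite[Chapter 5]{S86}. The second is simultaneous approximation.

\begin{theorem}[{\cite[Proposition 1.39]{LLL82}}]\label{thm:lll}
Given $\va\in\mathbb{Q}^n$ and a rational $\eta\in(0,1)$, one can find in polynomial time $\vp\in\Z^n$ and an integer $q$ with $1\le q\le2^{n(n+1)/4}\eta^{-n}$ and $\norm{q\va-\vp}_\infty\le\eta$.
\end{theorem}

\paragraph{Sign patterns.}
We also use Warren's bound, in the form that allows zero signs.

\begin{theorem}[\cite{W68,GJ95}]\label{thm:warren}
A list of $m\ge n$ real polynomials of degree at most $d$ in $n$ variables realizes at most $(8edm/n)^n$ sign patterns in $\{-,0,+\}^m$.
\end{theorem}

\section{Leading Terms Associated with an Input}\label{sec:leading}

In this section we write $\vw=\log\vx$ and describe $\vw$ by a list of short integer vectors. The list determines which terms of $g$ and $h$ matter at $\vx$.

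\begin{definition}
Let $\cP=(\vp_1,\dots,\vp_t)$ be a possibly empty list of vectors in $\Z^n$.
\begin{itemize}
\item $\Lambda(\cP)$ is the lattice of integer vectors orthogonal to every $\vp_i$.
\item A vector $\vk\in\Z^n\setminus\Lambda(\cP)$ is \emph{$\cP$-positive} if the first nonzero number among $\vk\cdot\vp_1,\dots,\vk\cdot\vp_t$ is positive.
\item A vector $\vw\in\R^n$ \emph{follows} $\cP$ if $\vk\cdot\vw\ge W$ for every $\cP$-positive $\vk$ with $\norm{\vk}_1\le2D$.
\item $g_\cP$ is the sum of the terms of $g$ whose exponent $\val$ makes $(\val\cdot\vp_1,\dots,\val\cdot\vp_t)$ lexicographically largest. The polynomial $h_\cP$ is defined in the same way.
\item A \emph{slope} of $\cP$ is a vector $\vg\in\Z^n$ with $\norm{\vg}_1\le2D$ and $\vg-(\val-\val')\in\Lambda(\cP)$, where $\val$ is an exponent of $g_\cP$ and $\val'$ is an exponent of $h_\cP$.
\end{itemize}
\end{definition}

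The last condition does not depend on the choice of $\val$ and $\val'$. Two slopes of $\cP$ differ by an element of $\Lambda(\cP)$. A slope of $\cP$ is a slope of each prefix of $\cP$, and $\bm 0$ is a slope of the empty list.

\begin{lemma}\label{lem:local}
If $\vw$ follows $\cP$, then $g(2^{\vw})\approx_{\epsilon_0}g_\cP(2^{\vw})$ and $h(2^{\vw})\approx_{\epsilon_0}h_\cP(2^{\vw})$. Suppose that $\widehat\vw$ also follows $\cP$, and that $|\vk\cdot(\vw-\widehat\vw)|\le\epsilon_0$ for all $\vk\in\Lambda(\cP)$ with $\norm{\vk}_1\le4D$. Then every slope $\vg$ of $\cP$ satisfies
\[
f(2^{\vw})\,2^{-\vg\cdot\vw}\approx_{7\epsilon_0}f(2^{\widehat\vw})\,2^{-\vg\cdot\widehat\vw}.
\]
\end{lemma}
\begin{proof}
Fix exponents $\val$ of $g_\cP$ and $\val'$ of $h_\cP$. If $\bar\val$ is an exponent of $g-g_\cP$, then $\val-\bar\val$ is $\cP$-positive and has $\ell_1$-norm at most $2D$. So at $2^{\vw}$ the term of $\bar\val$ is at most $2^{2D-W}$ times the term of $\val$. There are at most $(D+1)^n\le2^{n(\ell+1)}$ terms. By the choice of $W$, we get $g_\cP\le g\le(1+\epsilon_0)g_\cP$ at $2^{\vw}$. The same argument applies to $h$. Hence
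\[
f(2^{\vw})\,2^{-\vg\cdot\vw}\approx_{2\epsilon_0}
\frac{g_\cP(2^{\vw})\,2^{-\val\cdot\vw}}{h_\cP(2^{\vw})\,2^{-\val'\cdot\vw}}\cdot2^{(\val-\val'-\vg)\cdot\vw},
\]
and likewise at $\widehat\vw$. The numerator, the denominator and the last factor are each a positive combination of numbers $2^{\vk\cdot\vw}$ with $\vk\in\Lambda(\cP)$ and $\norm{\vk}_1\le4D$. Replacing $\vw$ by $\widehat\vw$ changes each of the three by a factor of at most $e^{\epsilon_0}$. The total error is $(2+3+2)\epsilon_0$.
\end{proof}

Next we construct a short vector that follows a given list. This is the point at which the evaluator will be called.

\begin{lemma}\label{lem:surrogate}
Let $V\ge0$ be an integer and $M=8DQ+4DV+2W$. If $\norm{\vp_i}_\infty\le Q$ for all $i$ and $\norm{\vv}_\infty\le V$, then
\[
\vw(\cP,\vv):=\vv+\sum_{i=1}^tM^{t+1-i}\vp_i
\]
follows $\cP$, and $\vk\cdot\vw(\cP,\vv)=\vk\cdot\vv$ for all $\vk\in\Lambda(\cP)$.
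\end{lemma}
\begin{proof}
Let $\vk$ be $\cP$-positive with $\norm{\vk}_1\le2D$, and let $i$ be the first index with $\vk\cdot\vp_i\ne0$. Then $\vk\cdot\vp_i\ge1$, and each later product has absolute value at most $2DQ$. Therefore
\[
\vk\cdot\vw(\cP,\vv)\ge M^{t+1-i}-4DQM^{t-i}-2DV\ge M/2-2DV\ge W .
\]
The second claim is immediate.
\end{proof}

The polynomials $g$ and $h$ are not given to us, but the evaluator reveals a slope.

\begin{lemma}\label{lem:slope}
Let $\cP$ consist of at most $n$ vectors with entries bounded by $Q$. A slope of $\cP$ can be computed in polynomial time from one correct answer of the evaluator, at an input whose coordinates are powers of two with short exponents.
\end{lemma}
\begin{proof}
Append the standard basis vectors to $\cP$ to obtain $\cP^+$. Let $\bar\vw=\vw(\cP^+,\bm 0)$, taking $V=0$ in Lemma~\ref{lem:surrogate}. Since $\Lambda(\cP^+)=\{\bm 0\}$, the polynomials $g_{\cP^+}$ and $h_{\cP^+}$ are single terms. Let $\vg$ be the difference of their exponents. It is a slope of $\cP^+$, and hence of $\cP$.

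By Lemma~\ref{lem:local} and the bound on the coefficients, $|\log f(2^{\bar\vw})-\vg\cdot\bar\vw|\le2D+1$. The evaluator adds at most $\rho\log e\le2D$ to this error, and rounding the logarithm adds at most $1$. We thus know $\vg\cdot\bar\vw$ within $4D+2<M/2$. It is a multiple of $M$, so we know it exactly.

The products of $\vg$ with the members of $\cP^+$ have absolute value at most $2DQ<M/2$. They are therefore the digits of $\vg\cdot\bar\vw/M$ in its balanced base-$M$ expansion. The last $n$ digits are the coordinates of $\vg$.
\end{proof}

\subsection{Lattice View}

We now show how to extend a list that $\vw$ follows. This is one step of the Frank--Tardos decomposition, stated so that it needs only an approximate direction.

\begin{lemma}\label{lem:extend}
Suppose $\vw$ follows $\cP$. Let $\vpi$ be the orthogonal projection of $\vw$ onto the span of $\Lambda(\cP)$, and suppose $\norm{\vpi}_\infty\ge2QW$. Given a rational vector $\va$ with
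\[
\norm{\va}_\infty=1\qquad\text{and}\qquad\big\lVert\va-\vpi/\norm{\vpi}_\infty\big\rVert_\infty\le\eta/Q,
\]
one can compute in polynomial time a vector $\vp\in\Z^n$ with $\norm{\vp}_\infty\le Q$, outside the span of $\cP$, such that $\vw$ follows $(\cP,\vp)$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:lll} to $\va$. Then $\norm{\vp}_\infty\le q\le Q$. With $\mu=\norm{\vpi}_\infty/q\ge2W$, we have $\vpi=\mu(\vp+\ve)$ for some $\ve$ with $\norm{\ve}_\infty\le2\eta$. If $\vk\in\Lambda(\cP)$, $\norm{\vk}_1\le2D$ and $\vk\cdot\vp>0$, then
\[
\vk\cdot\vw=\vk\cdot\vpi\ge\mu(1-4D\eta)\ge\mu/2\ge W .
\]
So $\vw$ follows $(\cP,\vp)$. Moreover,
\[
\vpi\cdot\vp=\norm{\vpi}_2^2/\mu-\vpi\cdot\ve\ge\norm{\vpi}_\infty(q-2\eta n)>0 .
\]
Since $\vpi$ is orthogonal to every member of $\cP$, the vector $\vp$ is outside their span.
\end{proof}

For a linearly independent list $\cP$ with entries bounded by $Q$, let the rows of $\mB=\mB(\cP)$ be the basis of $\Lambda(\cP)$ found by a fixed polynomial-time algorithm. For the empty list we take the identity matrix. Let $\mE=\mE(\cP)=\mB^\top(\mB\mB^\top)^{-1}$. Then
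\begin{equation}\label{eq:proj}
\vpi=\mE\mB\vw,\qquad \mB\vpi=\mB\vw,\qquad \vk^\top=(\vk^\top\mE)\mB\quad\text{for }\vk\in\Lambda(\cP),
\end{equation}
and in the last identity $\vk^\top\mE$ is an integer vector. If $\cP$ has $n$ members, then $\mB$ has no rows and $\vpi=\bm 0$.

These matrices are computed in polynomial time from short integers. So we can fix a short integer $\beta\ge1$ such that, for all such lists $\cP,\cP'$ and all $\vk$ with $\norm{\vk}_1\le4D$,
\begin{equation}\label{eq:beta}
\norm{\mB(\cP)}_\infty,\quad\norm{\mE(\cP)}_\infty,\quad\norm{\mB(\cP')\mE(\cP)}_\infty,\quad\norm{\mE(\cP)^\top\vk}_1\ \le\ \beta .
\end{equation}

\section{Signals and Repeated Squaring}\label{sec:signals}

In this section we show that a subtraction-free circuit can compute with bits, use them to form products, and extract them from its inputs. Because of Example~\ref{ex:branch}, each bit has a strength that limits what it can control.

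\begin{definition}
Let $s\ge2$ be real. A number $\sigma>0$ is a \emph{signal of strength $s$} for the bit $1$ if $\sigma\ge2^s$, and for the bit $0$ if $\sigma\le2^{-s}$. An integer is represented by signals for the binary digits of its positive and negative parts.
\end{definition}

Squaring a signal doubles its strength. None of the circuits below depends on $s$.

\begin{lemma}[Logic]\label{lem:logic}
A Boolean circuit of size $T$ can be simulated by a subtraction-free circuit of size $O(T)$ that, for every $s\ge2$, maps signals of strength $s$ to signals of strength $s$.
\end{lemma}
\begin{proof}
Use $1/\sigma$ for negation and $(\sigma+\sigma')^2$ for disjunction. If either argument is at least $2^s$, so is $(\sigma+\sigma')^2$. If both are at most $2^{-s}$, it is at most $2^{2-2s}\le2^{-s}$. Constant bits are obtained from the disjunction of any available bit with its negation.
\end{proof}

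\begin{lemma}[Writing]\label{lem:write}
For positive integers $r,b$ with $r\le2^b$, there is a circuit of size $O(rb^2)$ with the following property. Its inputs are $y_1,\dots,y_r>0$ and signals for integers $z_1,\dots,z_r$ with $|z_i|<2^b$. If the signals have strength $s\ge\max_i|\log y_i|$, then its output $Y$ satisfies
\[
\Big|\log Y-\sum_iz_i\log y_i\Big|\le2^{-b}.
\]
\end{lemma}
\begin{proof}
Each of the $2rb$ digits specifies whether to include a factor $t=y_i^{\pm2^j}$, where $j<b$. Compute $t$ by repeated squaring, so that $|\log t|\le2^bs$. Square the signal of the digit $b+2$ times to obtain $\sigma$, and form
\[
\frac{1+\sigma t}{1+\sigma}=t\cdot\frac{1+1/(\sigma t)}{1+1/\sigma}.
\]
Put $\zeta=2^{-6\cdot2^b}$. If the digit is $0$, then $\sigma$ and $\sigma t$ are at most $2^{-3\cdot2^bs}\le\zeta$, so the logarithm of this expression is within $2\zeta$ of $0$. If the digit is $1$, then $1/\sigma$ and $1/(\sigma t)$ are at most $\zeta$, so the logarithm is within $2\zeta$ of $\log t$. Let $Y$ be the product of all these expressions. The total error is at most $4rb\zeta\le2^{2b+2}\zeta\le2^{-b}$.
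\end{proof}

The \emph{scale} of positive numbers $y_1,\dots,y_r$ is $s=\log S$, where $S=4+\sum_i(y_i+1/y_i)$. Note that $s\ge2$ and $s>|\log y_i|$ for all $i$. A continuous circuit cannot round every input correctly, so we shift the rounding thresholds.

\begin{lemma}[Reading]\label{lem:read}
For positive integers $r,b,R$ and each shift $\xi\in\{0,\dots,R-1\}$, there is a circuit of size $\poly(r,b,\log R)$ such that the following holds for all $y_1,\dots,y_r>0$, with $s$ their scale. For all but at most $r$ shifts, the circuit outputs signals of strength $s$ for integers $m_1,\dots,m_r$ with
\[
\big|m_i-2^b(\log y_i)/s\big|\le2 .
\]
\end{lemma}
\begin{proof}
Fix $i$ and let $\tau=2^b(\log y_i)/s\in(-2^b,2^b)$. Call $\xi$ \emph{bad} for $i$ if $|R\tau-\xi-Rm|<1/2$ for some integer $m$. At most one integer is at distance less than $1/2$ from $R\tau$, so at most one shift is bad for $i$.

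For any other shift, we find $m_i=\lfloor\tau-\xi/R\rfloor$ by binary search with $O(b)$ queries. The search is controlled using Lemma~\ref{lem:logic}, with $S$ as an initial signal of strength $s$. Suppose the current query $m$ is given by signals of strength $s$. Apply Lemma~\ref{lem:write} to $y_i$ and $S$, with exponents $2^bR$ and $-(\xi+Rm)$ and with $b+O(\log 2R)$ digits. This gives $Y$ with
\[
\big|\log Y-s(R\tau-\xi-Rm)\big|\le1/2 .
\]
Since $\xi$ is not bad, $\log Y$ has the sign of $\tau-\xi/R-m$, and $|\log Y|\ge s/2-1/2\ge s/4$. So $Y^4$ is a signal of strength $s$ for the answer to the query.
\end{proof}

The last component works on all inputs, including ties.

\begin{lemma}[Median]\label{lem:median}
For odd $J$, a subtraction-free circuit of size $\poly(J,\log\frac1{\epsilon_0})$ approximates the median of any $J$ positive numbers within a factor $e^{\epsilon_0}$.
\end{lemma}
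\begin{proof}
Let $K$ be the least power of two with $K\ge J^2/\epsilon_0$. Define
\[
A(y,y')=\frac{y^{K+1}+y'^{\,K+1}}{y^K+y'^{\,K}},
\]
which takes $O(\log K)$ gates. If $y\ge y'$ and $t=y'/y$, then
\[
\frac{A(y,y')}{y}=1-\frac{t^K(1-t)}{1+t^K}\in\Big[1-\frac1{K+1},\,1\Big].
\]
Hence $A(y,y')\approx_{1/K}\max(y,y')$ and $yy'/A(y,y')\approx_{1/K}\min(y,y')$. Use these in a sorting network with at most $J^2$ comparators. An exact comparator does not increase entrywise relative error, so the errors add up to at most $J^2/K\le\epsilon_0$.
\end{proof}

\section{Arbitrary Positive Inputs}\label{sec:main}

In this section we prove the main results. By Lemma~\ref{lem:local}, it suffices to produce the monomial $2^{\vg\cdot\vw}$ and one correction factor obtained from the evaluator. The difficulty is that $\vg$ may depend on near-ties in $\vw$. The signals for $\vg$ are then too weak to control the numbers $x_i$, and Lemma~\ref{lem:write} does not apply.

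We therefore build $\vg$ in increments. When $\cP$ is extended, its slope changes by an element of $\Lambda(\cP)$. The corresponding factor is a product of integer powers of the numbers $\vy=2^{\mB(\cP)\vw}$, which we keep in \emph{registers}. The bits that determine the extension are read from these same registers, so they are strong enough to control them.

Set
\[
U=8\beta QW,\qquad V=4\beta U,\qquad\theta=1+\epsilon_0,
\]
and use this $V$ in the definition of $\vw(\cP,\vv)$. Let $R$ be the least power of two with $R\ge20(n+1)^2$. Choose $b=\poly(\lambda)$ so large that
\begin{equation}\label{eq:delta}
\delta:=(2\beta)^n2^{-b}\le\frac{\epsilon_0\eta}{32\,Q\beta^2U^2},
\end{equation}
and so that $2^b$ exceeds the short bound on $z_*$ established below. That bound does not depend on $b$. Note that $2^{1-b}\le\delta\le1/(2U)$. Finally, replace the evaluator by the median of $O(\log 2n)$ independent copies, so that it errs with probability at most $1/(20(n+1))$.

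\begin{figure}[ht]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Compile}$(\omega)$

\smallskip
The string $\omega$ specifies a shift $\xi_j\in\{0,\dots,R-1\}$ and fresh coins for the evaluator in each round $j$. The circuit keeps registers $\vy$, initially $\vx$. It also keeps signals for a \emph{state}, consisting of a list $\cP$ (initially empty), a vector $\vg$ (initially $\bm 0$), and a flag (initially unset).

\smallskip
For $j=0,1,\dots,n$, with $n-j$ registers:
\begin{enumerate}
\item Read $(2,\vy)$ with precision $b$ and shift $\xi_j$, obtaining integers $(m_0,\vm)$.
\item Perform the following Boolean computation. Let $\mN$ be the zero matrix and let $\vz=\bm 0$, $z_*=0$. If the flag is set, do nothing more. Otherwise let $\mE=\mE(\cP)$.
\begin{enumerate}
\item[(a)] If $m_0<2^b/U$, apply Lemma~\ref{lem:extend} to $\va=\mE\vm/\norm{\mE\vm}_\infty$ to obtain $\cP'=(\cP,\vp)$. Find a slope $\vg'$ of $\cP'$ by Lemma~\ref{lem:slope}. Set
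\[
\mN\leftarrow\mB(\cP')\mE,\qquad\vz\leftarrow\mE^\top(\vg'-\vg),\qquad(\cP,\vg)\leftarrow(\cP',\vg').
\]
\item[(b)] Otherwise let $\vv=\mE\vm/m_0$ and $\widehat\vw=\vw(\cP,\vv)$. Run the evaluator at a floating-point vector $\widehat\vx$ with $\norm{\log\widehat\vx-\widehat\vw}_\infty\le\epsilon_0/(2D)$, obtaining $\phi$. Choose an integer $z_*$ with $\theta^{z_*}\approx_{\epsilon_0}\phi\,2^{-\vg\cdot\widehat\vw}$. Set the flag.
\end{enumerate}
\item Write, with precision $b$, a factor $\Phi_j$ approximating $\theta^{z_*}\prod_iy_i^{z_i}$. If $j<n$, write $n-j-1$ new registers approximating $\prod_iy_i^{\mN_{ki}}$, for $k=1,\dots,n-j-1$.
\item Square each signal of the state $b$ times.
\end{enumerate}
Output $\Phi_0\Phi_1\cdots\Phi_n$.
\end{minipage}}
\caption{The circuit $C_\omega$. Steps 1, 2 and 3 use Lemmas~\ref{lem:read}, \ref{lem:logic} and \ref{lem:write}, respectively.}
\label{fig:compile}
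\end{figure}

\randomTheorem*
\begin{proof}
Step 2 is a polynomial-time computation with at most one call to the evaluator. We cut it off at its time bound and convert it to a Boolean circuit with outputs of fixed length. Its behavior on invalid data is irrelevant. The constant $\theta$ takes $O(\log\frac1{\epsilon_0})$ gates. Thus $C_\omega$ is constructed in time $\poly(\lambda+T)$.

Fix $\vx$ and let $\vw=\log\vx$. The registers of round $j$ depend only on $\vx$ and on the randomness of earlier rounds. By Lemma~\ref{lem:read}, the reading in that round fails with probability at most $(n+1)/R$. A union bound shows that, with probability at least $0.9$, every reading succeeds and every call to the evaluator on a valid input is answered correctly. We assume this from now on.

\paragraph{The invariants.}
In round $j$, let $\vu=\log\vy$ and let $s$ be the scale of $(2,\vy)$. By the definition of the scale,
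\begin{equation}\label{eq:scale}
\norm{\vu}_\infty\le s\le\norm{\vu}_\infty+\log(2n+7).
\end{equation}
We prove by induction that the signals of the state enter each round with strength $s$. We also prove that, if the flag is unset at the start of round $j$, then:
\begin{enumerate}
\item[(I1)] $\cP$ consists of $j$ independent vectors with entries bounded by $Q$, the vector $\vw$ follows $\cP$, and $\vg$ is a slope of $\cP$;
\item[(I2)] $\norm{\vu-\mB(\cP)\vw}_\infty\le(2\beta)^j2^{-b}\le\delta$;
\item[(I3)] $|\log(\Phi_0\cdots\Phi_{j-1})-\vg\cdot\vw|\le2j\beta\delta$.
\end{enumerate}
In round $0$ the state is constant, so its signals can be taken to be $2^s$ and $2^{-s}$. The three invariants hold trivially.

Suppose the claims hold in round $j$. All signals entering Step 2 have strength $s$, so Step 2 is simulated correctly and its outputs have strength $s$. This is enough for the writing in Step 3. We check below that $\mN$ and $\vz$ are integral with $\norm{\mN}_\infty,\norm{\vz}_1\le\beta$. By \eqref{eq:scale}, the scale of the next round is then at most $\beta s+1+\log(2n+7)\le2^bs$. So Step 4 gives the state the strength it needs.

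If the flag is already set, all exponents are zero and $|\log\Phi_j|\le2^{-b}$. Otherwise write $\mB=\mB(\cP)$ and $\vpi=\mE\mB\vw$. The reading gives
\begin{equation}\label{eq:reading}
|m_0-2^b/s|\le2,\qquad\norm{\vm-2^b\vu/s}_\infty\le2 .
\end{equation}

\paragraph{Case 1: $m_0<2^b/U$.}
Here $1/s<1/U+2^{1-b}\le2/U$, so $s>U/2$. Since $U/4\ge\log(2n+7)+1$, \eqref{eq:scale} and (I2) give $\norm{\mB\vw}_\infty\ge s/2$. In particular $j<n$. By \eqref{eq:proj} and \eqref{eq:beta},
\[
\norm{\vpi}_\infty\ge\frac{s}{2\beta}\ge\frac{U}{4\beta}=2QW .
\]
By \eqref{eq:reading} and (I2),
\[
\norm{s2^{-b}\mE\vm-\vpi}_\infty\le\beta(s2^{1-b}+\delta)\le2\beta s\delta\le4\beta^2\delta\norm{\vpi}_\infty .
\]
Normalizing both vectors at most doubles this relative error. So $\va$ is within $8\beta^2\delta\le\eta/Q$ of $\vpi/\norm{\vpi}_\infty$. Lemmas~\ref{lem:extend} and~\ref{lem:slope} now give (I1) for the next round.

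The rows of $\mB(\cP')$ lie in $\Lambda(\cP)$. So does $\vg'-\vg$, because $\vg$ and $\vg'$ are both slopes of $\cP$. By \eqref{eq:proj} and \eqref{eq:beta}, $\mN$ and $\vz$ are integral, $\norm{\mN}_\infty,\norm{\vz}_1\le\beta$, and
\[
\mN\mB=\mB(\cP'),\qquad\vz^\top\mB=(\vg'-\vg)^\top .
\]
The logarithms of the new registers are therefore within $\beta(2\beta)^j2^{-b}+2^{-b}\le(2\beta)^{j+1}2^{-b}$ of $\mB(\cP')\vw$. This is (I2). Similarly, $\log\Phi_j$ is within $\beta\delta+2^{-b}\le2\beta\delta$ of $(\vg'-\vg)\cdot\vw$, which gives (I3).

\paragraph{Case 2: $m_0\ge2^b/U$.}
Here $1/s\ge1/U-2^{1-b}\ge1/(2U)$, so $s\le2U$. By \eqref{eq:reading}, $|m_i-u_im_0|\le2+2s\le6U$ for each $i$. Hence $\norm{\vm/m_0-\vu}_\infty\le6U^22^{-b}$, and by (I2) and \eqref{eq:delta},
\begin{equation}\label{eq:v}
\norm{\vv-\vpi}_\infty\le\beta(6U^22^{-b}+\delta)\le4\beta U^2\delta\le\frac{\epsilon_0}{4D}.
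\end{equation}
Also $\norm{\vv}_\infty\le\beta(s+\delta)+1\le V$. By Lemma~\ref{lem:surrogate}, $\widehat\vw$ follows $\cP$. For $\vk\in\Lambda(\cP)$ we have $\vk\cdot(\vw-\widehat\vw)=\vk\cdot(\vpi-\vv)$. So \eqref{eq:v} shows that Lemma~\ref{lem:local} applies to $\vw$ and $\widehat\vw$.

Since $g$ and $h$ have nonnegative coefficients and degree at most $D$, we have $f(\widehat\vx)\approx_{\epsilon_0}f(2^{\widehat\vw})$. Therefore
\begin{equation}\label{eq:last}
\theta^{z_*}\approx_{\epsilon_0}\phi\,2^{-\vg\cdot\widehat\vw}
\approx_{\rho+\epsilon_0}f(2^{\widehat\vw})\,2^{-\vg\cdot\widehat\vw}
\approx_{7\epsilon_0}f(\vx)\,2^{-\vg\cdot\vw}.
\end{equation}
The entries of $\widehat\vw$ are short, with a bound that does not involve $b$. The same then holds for $\log f(2^{\widehat\vw})$, and for $z_*$ by the first two relations in \eqref{eq:last}. So $|z_*|<2^b$, and $\log\Phi_j$ is within $2^{-b}$ of $z_*\log\theta$.

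\paragraph{The output.}
Case 1 cannot occur in round $n$, so Case 2 occurs exactly once. Let $\vg$ and $z_*$ be the values in that round. By (I3) and the bounds on the remaining factors,
\[
\big|\log C_\omega(\vx)-\vg\cdot\vw-z_*\log\theta\big|\le2(n+1)\beta\delta\le\epsilon_0 .
\]
Together with \eqref{eq:last}, this gives $C_\omega(\vx)\approx_{\rho+10\epsilon_0}f(\vx)$. Every input passed to the evaluator has short exponents and $O(\log(D/\epsilon_0))$ significant bits. So $\lambda^c$ bits suffice for a suitable constant $c$.
\end{proof}

\subsection{One Circuit for All Inputs}

Each $C_\omega$ may fail on some inputs. We now show that a polynomial sample of these circuits has a correct majority at every input simultaneously.

\mainTheorem*
\begin{proof}
Let $\Omega$ be the set of strings $\omega$, and let $\rho'=\rho+10\epsilon/11$. For $\vx\in\R^n_{>0}$, define
\[
\Omega_{\vx}=\{\omega\in\Omega:C_\omega(\vx)\approx_{\rho'}f(\vx)\}.
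\]
By Theorem~\ref{thm:random}, $|\Omega_{\vx}|\ge0.9|\Omega|$. Write $C_\omega=G_\omega/H_\omega$ as in Lemma~\ref{lem:basic}. Whether $\omega\in\Omega_{\vx}$ is determined by the signs at $\vx$ of the two polynomials
\[
hG_\omega-e^{-\rho'}gH_\omega\qquad\text{and}\qquad e^{\rho'}gH_\omega-hG_\omega .
\]
Both their degrees and their total number $2|\Omega|$ are at most $2^{\poly(\lambda+T)}$. By Theorem~\ref{thm:warren}, there are at most $2^\kappa$ distinct sets $\Omega_{\vx}$, for some $\kappa=\poly(\lambda+T)$.

Draw $J$ independent strings, with $J$ odd. By Hoeffding's inequality, a fixed set $\Omega_{\vx}$ contains at most half of them with probability at most $e^{-0.32J}$. For a suitable $J=O(\kappa)$, with probability at least $0.99$ every set $\Omega_{\vx}$ contains a majority. In that event the median of the $J$ circuit values is within $e^{\rho'}$ of $f(\vx)$ for every $\vx$. Lemma~\ref{lem:median} computes this median with further error $\epsilon_0\le\epsilon/11$.
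\end{proof}

\subsection{Consequences and Exact Computation}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
If the circuits exist, Lemma~\ref{lem:basic} with error $\epsilon/2$, applied to a circuit of error $\epsilon/2$, gives (a) and (b). Conversely, take $f\approx_{\epsilon/4}F_n$ from (a). An evaluator for $F_n$ with error $\epsilon/4$ is an evaluator for $f$ with error $\epsilon/2$. Theorem~\ref{thm:main}, applied with $\epsilon/4$, gives $C\approx_{3\epsilon/4}f$, and so $C\approx_\epsilon F_n$. In both versions of the statement, the size is polynomial in the stated parameters.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:per}]
The permanent has order $O(\log 2n)$, so it suffices to give an evaluator. Let $c_{ij}=\lfloor\log x_{ij}\rfloor$. Solve the assignment problem to find integers $a_i,a'_j$ with $a_i+a'_j\ge c_{ij}$ for all $i,j$, and with equality on a perfect matching. The matrix with entries $x_{ij}2^{-a_i-a'_j}$ has all entries below $2$ and permanent at least $1$.

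Round its entries down to multiples of the largest power of two below $\epsilon/(8n\cdot n!\cdot2^n)$. This changes the permanent by at most $\epsilon/8$, and the entries become rationals of polynomial length. Jerrum, Sinclair and Vigoda \cite{JSV04} give a fully polynomial randomized approximation scheme for the permanent of a nonnegative rational matrix. Run it, and multiply the answer by $2^{\sum_ia_i+\sum_ja'_j}$. This is an $(L,\epsilon/2)$-evaluator of size $\poly(n,L,\frac1\epsilon)$. Now apply Theorem~\ref{thm:main} with $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trop}]
On $L$-bit integers, a $(\max,+,-)$ circuit of size $s$ only meets integers of $L+s$ bits. So (ii) implies (i).

Assume (i), and let $f=\sum_{\val\in X_n}\prod_ix_i^{\alpha_i}$. The number $2^{\opt_n(\lfloor\log\vx\rfloor)}$ is within a factor $4^n$ of $f(\vx)$. This gives an evaluator with $\rho=2n$, and we take $\ell=\lceil\log2n\rceil$. Theorem~\ref{thm:main} gives a circuit $C\approx_{2n+1}f$ of size $\poly(n)$. Let $C^{\mathrm{tr}}$ be obtained from $C$ by replacing $+,\times,\div,1$ with $\max,+,-,0$. By induction over the gates, for every $\vw\in\R^n$,
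\[
C^{\mathrm{tr}}(\vw)=\lim_{t\to\infty}\frac{\log C(2^{t\vw})}{t}=\lim_{t\to\infty}\frac{\log f(2^{t\vw})}{t}=\opt_n(\vw).
\]
This proves (ii).

The passage to polytopes follows \cite{HY21,HL24}. Write $C=G/H$ as in Lemma~\ref{lem:basic}, and let $Z_n$ and $Y_n$ be the Newton polytopes of $G$ and $H$. Their support functions are $G^{\mathrm{tr}}$ and $H^{\mathrm{tr}}$. Since $\opt_n+H^{\mathrm{tr}}=G^{\mathrm{tr}}$, we have $\mathrm{conv}(X_n)+Y_n=Z_n$.

To obtain an extended formulation of $Z_n$, send one unit of flow backwards from the output of the circuit for $G$. A sum gate splits its flow between its two arguments in nonnegative amounts. A product gate sends its whole flow to each argument. These flows form a polytope defined by $\poly(n)$ linear constraints. Let $\alpha_i$ be the flow reaching $x_i$. Passing through the gates in reverse order shows that $\val\cdot\vw\le G^{\mathrm{tr}}(\vw)$. Equality holds when every sum gate uses an argument of larger value in $G^{\mathrm{tr}}$. So the projection onto $\val$ is $Z_n$. The same construction works for $Y_n$.

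Finally, matchings and perfect matchings satisfy (i) by Edmonds' algorithm \cite{E65}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For a graph $\Gamma$ on $\{1,\dots,n\}$ and an integer $1\le K\le n^2$, let
\begin{align*}
f_{\Gamma,K}&=\sum_{I\subseteq\{1,\dots,n\}}\big(2K-1-2\,\cut(I)\big)\prod_{i\in I}x_i\\
&=(2K-1)\prod_k(1+x_k)-2\sum_{ij\in E(\Gamma)}(x_i+x_j)\prod_{k\ne i,j}(1+x_k).
\end{align*}
The class consists of those $f_{\Gamma,K}$ for which every cut of $\Gamma$ has fewer than $K$ edges. Their coefficients are positive integers, and the second expression is a formula of size $O(n^3)$.

With $t_i=x_i/(1+x_i)$, we have $f_{\Gamma,K}=\Psi(\bm t)\prod_k(1+x_k)$, where
\[
\Psi(\bm t)=2K-1-2\sum_{ij\in E(\Gamma)}(t_i+t_j-2t_it_j).
\]
This is the multilinear extension of $2K-1-2\,\cut(\cdot)$. For members of the class, $\Psi\ge1$ on $[0,1]^n$. So computing each $t_i$ to additive error $\epsilon/\poly(n)$ gives $\Psi$ to small relative error, and the product is computed directly in floating-point. Theorem~\ref{thm:main} then gives the approximating circuits.

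Suppose that every member has an exact subtraction-free circuit of polynomial size. To prove that all cuts of $\Gamma$ have fewer than $K$ edges, Merlin sends such a circuit $G/H$. Arthur tests the identity $G=f_{\Gamma,K}H$ in randomized polynomial time \cite{IM83}. If the identity holds, then $f_{\Gamma,K}>0$ on the orthant. So $\Psi>0$ on $(0,1)^n$, and $\Psi\ge0$ at the corners of the cube. Thus every cut has at most $K-\frac12$ edges, and the protocol is sound. The complement of \textsc{Max-Cut} is therefore in $\mathsf{MA}$. This gives $\mathsf{coNP}\subseteq\mathsf{MA}\subseteq\mathsf{AM}$, which collapses the polynomial hierarchy \cite{BHZ87}.
\end{proof}

\end{document}
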